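# The Volume of the Sum-Of-Squares Cone via Lifting-Free Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blekherman determined the volume radius of the normalized Sum-Of-Squares (SOS) forms up to a factor depending on the degree. This paper finds the exact asymptotic constant in every fixed degree, together with all intrinsic volumes of proportional order. For quartics in $n$ variables, the volume radius is $(4.26\ldots+o(1))/n$. The volume is written as an integral of the optimal value of an SOS program, and lifting-free regularization is shown to change the normalized logarithm of this integral by at most $12\sqrt\rho$ in every dimension. The regularized integral is evaluated by a first-order method that cannot distinguish the Gram map from a random projection. The exact minimax regret of SOS-constrained regression in white noise follows.

## 1. Introduction

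Sum-Of-Squares (SOS) constraints are the standard tractable substitute for polynomial nonnegativity in control, identification and regression. How conservative they are, and how rich a regression model they define, depends on the size of the SOS cone. Fix $d\ge2$. Following Blekherman [2], this size is measured through the convex body
$$
\mathcal B=\Big\{y\text{ a form of degree }2d\text{ in }n\text{ variables}:\ \int_{S^{n-1}}y=0,\quad \|x\|_2^{2d}+y\text{ is SOS}\Big\}
$$
of dimension $k=\binom{n+2d-1}{2d}-1$, with the $L^2$ norm of the uniform probability measure on the sphere. Its volume radius is the radius of a ball of equal volume. Blekherman proved that this radius has order $n^{-d/2}$, against $n^{-1/2}$ for nonnegative forms. To our knowledge, even the existence of a limiting constant was not known for any $d\ge2$.

The difficulty is that $\mathcal B$ is the image of a spectrahedron under one specific, highly structured projection. Our starting point is the method of Machado, Drummond and Jones [1] for quadratic SOS programs. They penalize the Frobenius norm of the Gram matrix and obtain a dual gradient built from only the Gram map and eigenvalue thresholding. Iterations made of these two operations turn out to be exactly solvable as $n\to\infty$.

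To state the result, put $p=\sin\varphi-\varphi\cos\varphi$ and $q=\varphi-\sin\varphi\cos\varphi$ for $0<\varphi\le\pi$, and define
$$
\mu(\varphi)=\frac{2p}{\sqrt{\pi q}},\qquad 
w(\varphi)=\frac12\log\frac\pi q-\frac{2p(p+\pi\cos\varphi)}{\pi q}+\frac{p\sin^3\varphi}{3q^2},
$$
$$
\omega(a)=\sqrt e\,(1-a)^{\frac{1-a}{2a}}\inf_{0<\varphi\le\pi}\mu(\varphi)\,e^{w(\varphi)/a},\qquad 0<a<1. \tag{1.1}
$$
Then, as $n\to\infty$, the volume radius of $\mathcal B$ is
$$
(1+o(1))\,\omega(\alpha)\,\ell_n,\qquad\text{where}\quad \alpha=\frac{2}{\binom{2d}{d}},\quad \ell_n=\sqrt{\frac{(2d)!}{d!}}\;n^{-d/2}. \tag{Vol}
$$

**Main Contributions.** This paper proves:

1. Formula (Vol), its extension to intrinsic volumes (Theorem 4.10), and the minimax regret of SOS regression (Corollary 4.11);
2. A universality theorem, by which the Gram map acts like a uniformly random projection in every fixed iteration built from it, spectral functions and Gaussian noise (Theorem 4.6 with Lemmas 4.2 and 4.3);
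3. A non-asymptotic bound on the effect of regularization on volume integrals, independent of the dimension and of the constraints (Theorem 3.1).

**Related Work.** The bounds of [2] were extended to multihomogeneous forms in [3], again up to constants. For $d=1$ no projection occurs and the volume is known exactly [4]. Integral formulas for the conic intrinsic volumes of the semidefinite cone appear in [5]. The order of the SOS bound of a random form was found in [6]. Sharp constants were recently obtained for the Lovász number of random graphs [7] and for ellipsoid fitting [8, 9, 10]. Those results concern one program with typical data, whereas a volume integrates over all data on an exponential scale.

Several ideas used here have precedents. Iterations are expanded in diagrams in [11], and graph matrices are connected to free probability in [7]. Freeness of partial transposes appears in [12]. Lemma 4.4(d) is a form of the parquet decomposition of many-body physics [13]. Universality is transferred from algorithms to convex programs in [14], Lemma 4.3 uses the conditioning argument of [15], and Langevin dynamics is applied to convex matrix models in [16]. The link between regret and intrinsic volumes is due to [17].

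**Paper Structure.** Section 2 expresses volumes through SOS programs. Section 3 regularizes these programs. Section 4 takes the limit $n\to\infty$. Section 5 evaluates the constants, and Section 6 concludes.

**Notation.** Symmetric $d$-tensors on $\mathbb R^n$ form a space of dimension $h=\binom{n+d-1}d$. The symmetric operators on it form a space $\mathbb S$ of dimension $M=h(h+1)/2$, so $k/M\to\alpha$. Put $\tau=\operatorname{tr}/h$ and $\langle X,Y\rangle=\tau(X^\top Y)$, with norm $\|\cdot\|$. Volumes refer to this norm unless $L^2$ is indicated. The traceless matrices form $\mathbb S_0$, and
$$
\Delta=\{X\succeq0:\tau(X)\le1\},\qquad K=\{X\in\mathbb S_0:X\succeq-I\}.
$$
The orthogonal projection onto a subspace $E$ is $P_E$. If $E\subset\mathbb S_0$, then $P_E\Delta=P_EK$. Scalar functions act on matrices through their eigenvalues, and Lipschitz functions give Lipschitz maps for $\|\cdot\|$ with the same constant. A GOE matrix is a centered Gaussian element of $(\mathbb S,\langle\cdot,\cdot\rangle)$ with covariance $M^{-1}\mathrm{Id}$.

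Let $\kappa_j$ be the volume of the unit ball in $\mathbb R^j$. For a convex body $C$ in dimension $N$, define $r_j(C)^j=\mathbb E\operatorname{vol}(P_HC)/\kappa_j$, where $H$ is a uniformly random $j$-dimensional subspace. Thus $r_N$ is the volume radius. The intrinsic volumes satisfy the Kubota and Steiner–Wills formulas [18]
$$
V_j(C)=\binom Nj\frac{\kappa_N}{\kappa_{N-j}}\,r_j(C)^j,\qquad \int e^{-\pi\operatorname{dist}(y,C)^2}dy=\sum_jV_j(C). \tag{1.2}
$$
The sequence $r_j(C)^j$ is log-concave by the Alexandrov–Fenchel inequality. Since $i!\kappa_i$ is log-convex, the sequence
$$
u_j(C)=j!\,V_j(C)\,(2\pi M)^{-j/2}
$$
is log-concave as well.

## 2. Reformulating Volumes as Quadratic SOS Programs

Regard $X\in\mathbb S$ as a tensor of order $2d$, and identify forms with fully symmetric tensors. The form with Gram matrix $X$ is then $PX$, where the orthogonal projection $P$ averages over all permutations of the $2d$ indices. The tensor $PI$ represents $\|x\|_2^{2d}$ and is proportional to $\int_{S^{n-1}}x^{\otimes2d}$. The forms of mean zero therefore make up the subspace $E_{\rm sos}=P\mathbb S\cap\mathbb S_0$, and
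$$
PX=P_{E_{\rm sos}}X+\frac{\langle X,PI\rangle}{\|PI\|^2}\,PI. \tag{2.1}
$$

**Lemma 2.1.** *If $j/k\to\gamma\in(0,1]$, then $r_j^{L^2}(\mathcal B)=(1+o(1))\,\ell_n\,r_j(P_{E_{\rm sos}}K)$.*

*Proof.* Write $E=E_{\rm sos}$. Say that $C\lesssim C'$ if $C\subset(1+o(1))C'+B$, where $B$ is a ball of radius $n^{O(1)}$ in a subspace of dimension $O(n^{2d-2})$. Suppose that $C'$ contains the centered ball of radius $h^{-1/2}$. Then $B$ is covered by $e^{o(M)}$ translates of $h^{-1}C'$, so $C$ is covered by $e^{o(M)}$ translates of $(1+o(1))C'$. Hence $r_j(C)\le(1+o(1))r_j(C')$. Both $\mathcal B$ and $P_E\Delta$ contain that ball, because $I+y\succeq0$ on it.

The tensor $PI$ is the average of the tensors given by the $(2d-1)!!$ pairings of the indices. Grouping them by the number $i$ of pairs among the row indices gives
$$
PI=\beta I+\sum_{i\ge1}c_i\,T_i^\top T_i,\qquad \beta=\frac{d!}{(2d-1)!!},\quad c_i\ge0,
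$$
where $T_i$ contracts $i$ pairs of indices. The sum has trace $O(n^{d-1})$, so $\|PI\|^2=\tau(PI)\to\beta$. It vanishes on the harmonic tensors, which have codimension $O(n^{d-2})$. By (2.1),
$$
\mathcal B=P_E\{X\succeq0:\langle X,PI\rangle\le\|PI\|^2\}\subset(1+o(1))P_E\Delta .
$$
Conversely, the compression $X'$ of $X\in\Delta$ to the harmonic tensors satisfies $P_EX'\in\mathcal B$. The difference $X-X'$ has norm at most $\sqrt h$ and lies in a fixed subspace of dimension $O(n^{2d-2})$. Thus $P_E\Delta\lesssim\mathcal B$.

It remains to change the norm. For a standard Gaussian vector $x$, the top Hermite component of $y$ gives $\mathbb E\,y(x)^2\ge(2d)!\,h\|y\|^2$, with equality for harmonic $y$. Also $\mathbb E\,y(x)^2=n(n+2)\cdots(n+4d-2)\|y\|_{L^2}^2$ and $\|y\|_{L^2}^2\le h\|y\|^2$. So $\|y\|_{L^2}=\ell_n'\|Qy\|$, where $\ell_n'\sim\ell_n$, $\mathrm{Id}\preceq Q\preceq n^{O(1)}\mathrm{Id}$, and $Q$ is the identity on a subspace of codimension $O(n^{2d-2})$. Therefore $Q\mathcal B\lesssim\mathcal B\lesssim Q\mathcal B$. ∎

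For a convex body $C\ni0$ in dimension $N\le M$ and $\mu>0$, set
$$
H(y)=\min_{t\ge0}\Big[t+\frac{\operatorname{dist}(y,tC)^2}{2\mu^2}\Big],\qquad Z(C,\mu)=\Big(\frac M{2\pi}\Big)^{N/2}\int e^{-MH(y)}dy.
$$
For $\mu=0$, let $H$ be the gauge of $C$. When $C=P_{E_{\rm sos}}\Delta$, the value $H(y)$ is the optimum of a trace-penalized SOS regression problem with data $y$.

**Lemma 2.2.** *For all $\mu\ge0$,*
$$
Z(C,\mu)\le\sum_{j=0}^Nu_j(C)\,\mu^{N-j}\le(1+M)\,Z(C,\mu).
$$

*Proof.* For $\mu=0$, integration over level sets gives $Z=u_N$. Let $\mu>0$, and denote the bracket defining $H$ by $H(y,t)$. By (1.2),
$$
\sum_ju_j(C)\mu^{N-j}=\Big(\frac M{2\pi}\Big)^{N/2}\int\!\!\int_0^\infty Me^{-MH(y,t)}\,dt\,dy .
$$
One has $H(y,t)\ge\max\{H(y),t\}$. If $t^\star$ is a minimizer, then also $H(y,t)\le H(y)+t-t^\star$ for $t\ge t^\star$. So the inner integral lies between $e^{-MH}$ and $(1+MH)e^{-MH}$. Convexity and $H(0)=0$ give $H(y)\le\langle y,\nabla H(y)\rangle$. By integration by parts, the latter has mean $N/M\le1$ under the density proportional to $e^{-MH}$. ∎

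## 3. Regularization Method for Volume Integrals

In this section $E$ is an arbitrary $k$-dimensional subspace of $\mathbb S_0$. Fix $\mu\ge0$. For $0<\rho\le1$ and $y\in E$, consider the following instance of the regularized program of [1]:
$$
f_\rho(y)=\min_{X\succeq0}\ \tau(X)+\frac\rho2\|X\|^2+\frac{\|y-P_EX\|^2}{2(\mu^2+\rho)}. \tag{Reg}
$$
Let $f_0$ be the function $H$ for $C=P_E\Delta$, and define
$$
\Phi_E(\rho)=\frac1M\log\Big[\Big(\frac M{2\pi}\Big)^{k/2}\int_Ee^{-Mf_\rho(y)}dy\Big].
$$
Thus $e^{M\Phi_E(0)}=Z(P_EK,\mu)$.

### 3.1. Closed-form Solutions and Smoothness

Dualizing the last term of (Reg) gives $f_\rho(y)=\max_{\lambda\in E}g_y(\lambda)$, where
$$
g_y(\lambda)=\langle\lambda,y\rangle-\frac{\mu^2+\rho}2\|\lambda\|^2-\frac1{2\rho}\|(\lambda-I)_+\|^2 .
$$
Put $F(t)=(\mu^2+\rho)t+(t-1)_+/\rho$. Then $\nabla g_y(\lambda)=y-P_EF(\lambda)$, and the optimizers satisfy
$$
y=P_EF(\lambda),\qquad \lambda=\nabla f_\rho(y),\qquad X=(\lambda-I)_+/\rho. \tag{3.1}
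$$
With $L=\mu^2+2/\rho$ one has $1/L\le F'\le L$. So $-g_y$ is $L$-smooth and $1/L$-strongly convex, and by conjugacy so is $f_\rho$. The minimum of $f_\rho$ is $f_\rho(0)=0$.

### 3.2. The Regularization Error

**Theorem 3.1 (Dimension-Free Regularization Bound).** *For all $h$, $E$, $\mu\ge0$ and $0<\rho\le1$,*
$$
|\Phi_E(\rho)-\Phi_E(0)|\le12\sqrt\rho .
$$

*Proof.* Let $y$ have density proportional to $e^{-Mf_\rho}$, and let $\lambda,X$ be as in (3.1). The envelope theorem gives
$$
\Phi_E'(\rho)=\tfrac12\mathbb E\|\lambda\|^2-\tfrac12\mathbb E\|X\|^2. \tag{3.2}
$$

**Step 1.** Let $\psi$ be continuous and piecewise linear, with $0\le\psi'\le F'$ and no kink at $0$. The map $y\mapsto\lambda$ is bi-Lipschitz, so $\lambda$ has a density on $E$. For $c\ne0$, the polynomial $\det(\lambda-cI)$ is not identically zero on $E$. Hence, almost surely, no eigenvalue of $\lambda$ is a kink of $\psi$ or $F$. Integration by parts against the Lipschitz field $P_E\psi(\lambda(y))$ yields
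$$
\mathbb E\,\tau(\lambda\psi(\lambda))=M^{-1}\,\mathbb E\operatorname{Tr}(J_\psi J_F^{-1}),
$$
where $J_\psi$ is the compression to $E$ of the derivative of $\lambda\mapsto\psi(\lambda)$.

In an eigenbasis of $\lambda$, this derivative multiplies entries by divided differences of $\psi$. Therefore $0\preceq J_\psi\preceq J_F$, and the trace is at most $\operatorname{rank}J_\psi$. If $\psi$ vanishes on an interval and $m$ eigenvalues lie outside its interior, this rank is at most $hm$. Since $h^2\le2M$,
$$
\mathbb E\,\tau(\lambda\psi(\lambda))\le2\,\mathbb E[m/h]. \tag{3.3}
$$

**Step 2.** The choice $\psi=F$ gives $\mathbb E\tau(X)\le\mathbb E\tau(\lambda F(\lambda))=k/M\le1$. As $\lambda$ is traceless, $\tau(|\lambda|)=2\tau(\lambda_+)\le2+2\rho\,\tau(X)$. So $\mathbb E\tau(|\lambda|)\le4$.

Let $b=\rho^{-1/2}$. For $\psi(t)=((t-1)/\rho-b)_+$ one has $\lambda\psi(\lambda)\succeq\rho(X^2-bX)$ and $m/h\le\tau(X)/b$. Then (3.3) gives $\mathbb E\|X\|^2\le3b$. For $\psi(t)=\rho\operatorname{sign}(t)(|t|-b)_+$ one has $\lambda\psi(\lambda)\succeq\rho(\lambda^2-b|\lambda|)$ and $m/h\le\tau(|\lambda|)/b$. This gives $\mathbb E\|\lambda\|^2\le12b$. By (3.2), $|\Phi_E'(\rho)|\le6\rho^{-1/2}$.

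**Step 3.** By duality, $f_0(y)$ is the maximum of $\langle\lambda,y\rangle-\mu^2\|\lambda\|^2/2$ over the compact set $\{\lambda\in E:\lambda\preceq I\}$. Hence $f_\rho\ge f_0-C_h\rho$ for a constant $C_h$. Inserting an unregularized optimizer into (Reg) gives $\limsup_{\rho\to0}f_\rho\le f_0$. Dominated convergence shows that $\Phi_E$ is continuous at $0$, and integrating Step 2 completes the proof. ∎

### 3.3. Dual-Based Sampling

For $\theta\in[0,1]$, let $\nu_\theta$ be the probability measure on $E$ with density proportional to $e^{-MH_\theta}$, where $H_\theta=\theta f_\rho+(1-\theta)\|y\|^2/2$. Differentiating the logarithm of its normalizing constant gives
$$
\Phi_E(\rho)=-\int_0^1e_E(\theta)\,d\theta,\qquad e_E(\theta)=\int\big(f_\rho(y)-\tfrac12\|y\|^2\big)\,d\nu_\theta. \tag{3.4}
$$
Since $\int\langle y,\nabla H_\theta\rangle\,d\nu_\theta\le1$, one has $\int\|y\|^2d\nu_\theta\le L$ and $|e_E(\theta)|\le L^2$.

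> **Algorithm 1: Dual-based Langevin estimate of $e_E(\theta)$**
>
> **Input:** step size $\delta\le1/L$, integers $m,m'$, independent GOE matrices $W_1,\dots,W_m$.
>
> 1. Let $\hat\lambda(y)$ denote the result of $m'$ steps $\lambda\leftarrow\lambda+L^{-1}(y-P_EF(\lambda))$ from $\lambda=0$.
> 2. Set $y\leftarrow0$. For $i=1,\dots,m$, set $y\leftarrow y-\delta\big(\theta\hat\lambda(y)+(1-\theta)y\big)+\sqrt{2\delta}\,P_EW_i$.
>
> **Output:** $g_y(\hat\lambda(y))-\frac12\|y\|^2$.

**Lemma 3.2.** *For each $\varepsilon>0$ there are $\delta,m,m'$, independent of $h$ and $E$, for which the expected output is within $\varepsilon$ of $e_E(\theta)$.*

*Proof.* First replace $\hat\lambda$ by $\nabla f_\rho$. Step 2 is then the Langevin algorithm for $MH_\theta$ with step $\delta/M$. Theorem 1 of [19] bounds the quadratic Wasserstein distance from the law of $y$ to $\nu_\theta$ by
$$
(1-\delta/L)^m\sqrt L+2L^2\sqrt\delta .
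$$
Choose $\delta$ and then $m$ to make this small. Next, $\|\hat\lambda(y)-\nabla f_\rho(y)\|\le(1-L^{-2})^{m'}L\|y\|$. So as $m'\to\infty$, the $m$ inexact iterates converge to the exact ones in mean square, uniformly in $h$ and $E$. Finally, the gradient of $g_y(\lambda)-\|y\|^2/2$ in $(y,\lambda)$ is bounded by a multiple of $\|y\|+\|\lambda\|$ depending only on $L$. The Cauchy–Schwarz inequality turns both approximations into bounds on the expected output. ∎

## 4. Convergence Analysis

This section shows that Algorithm 1 has the same limit for $E_{\rm sos}$ as for a random subspace, and then computes the volumes in the random case. For a sequence of random matrices indexed by $n$, write $[\![X]\!]=\limsup_n(\mathbb E\|X\|^2)^{1/2}$, and write $X\simeq Y$ if $[\![X-Y]\!]=0$.

### 4.1. Free Subspaces

Let $\mathcal A$ be the real algebra of polynomials in free standard semicircular variables $z_1,\dots,z_m,s_1,s_2,\dots$, with its trace inner product [20, Chapter 5]. It has an orthonormal basis of Wick polynomials indexed by words in the generators. Left multiplication by a generator is the sum of the operator that prepends this letter and its adjoint.

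List $z_1,\dots,z_m$ and the distinct normalized self-adjoint parts of the Wick polynomials of degree at least two as $D_1,D_2,\dots$. Infinitely many of them involve only $z_1$, so the order can be chosen such that $D_j$ involves no $s_i$ with $i\ge j$. The elements $1$, $D_j$ and $s_j$ form an orthonormal basis of the self-adjoint polynomials.

**Definition 4.1.** Let $E\subset\mathbb S_0$ be a sequence of possibly random subspaces, and let $W_1,\dots,W_m$ be GOE matrices independent of each other and of $E$. The sequence is *$\alpha$-free* if for every $m\ge1$, possibly on a larger probability space, there is a linear map $\mathcal R$ from $\mathcal A$ to sequences of random $h\times h$ matrices such that
$$
\mathcal R(1)=I,\quad\mathcal R(\xi^*)=\mathcal R(\xi)^\top,\quad\mathcal R(\xi)\mathcal R(\zeta)\simeq\mathcal R(\xi\zeta),\quad\mathbb E\langle\mathcal R(\xi),\mathcal R(\zeta)\rangle\to\langle\xi,\zeta\rangle, \tag{4.1}
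$$
$$
\mathcal R(z_i)\simeq W_i,\qquad P_E\mathcal R(D_j)\simeq\alpha\mathcal R(D_j)+\sqrt{\alpha(1-\alpha)}\,\mathcal R(s_j). \tag{4.2}
$$

An *expression* is a matrix obtained from $I,W_1,\dots,W_m$ by a fixed finite sequence of linear combinations, applications of $P_E$, and applications of Lipschitz scalar functions. The output of Algorithm 1 is a linear combination of inner products of expressions.

**Lemma 4.2.** *For expressions $Y,Y'$, the quantity $\mathbb E\langle Y,Y'\rangle$ converges, with the same limit for all $\alpha$-free sequences.*

*Proof.* It suffices to find, for each $\varepsilon>0$, a self-adjoint $\xi\in\mathcal A$ that does not depend on the sequence and satisfies $[\![Y-\mathcal R(\xi)]\!]\le\varepsilon$. All operations are Lipschitz, so by induction it is enough to treat one operation applied to $X=\mathcal R(\xi)$.

Linear combinations are immediate. For $P_E$, note that $P_EI=0$, and apply $P_E$ to (4.2) to get $P_E\mathcal R(s_j)\simeq\sqrt{(1-\alpha)/\alpha}\,P_E\mathcal R(D_j)$. Together with (4.2), this determines $P_E$ on a basis.

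Now let $\psi$ be Lipschitz. Then $\psi_0(t)=\psi(t)/(1+t^2)$ vanishes at infinity, and $\psi(X)\simeq\psi_0(X)\mathcal R(1+\xi^2)$. The function $\psi_0$ is a uniform limit of linear combinations of functions $(t-c)^{-1}$ with $c\notin\mathbb R$. For each complex polynomial $\chi$, (4.1) gives
$$
[\![(X-cI)^{-1}\mathcal R(1+\xi^2)-\mathcal R(\chi(\xi))]\!]\le|\operatorname{Im}c|^{-1}\,\|1+\xi^2-(\xi-c)\chi(\xi)\| .
$$
Since $\xi$ has bounded spectrum, a suitable $\chi$ makes the right side arbitrarily small. Summing and taking real parts gives the required polynomial. ∎

Let $E_{\rm rnd}$ be a uniformly random $k$-dimensional subspace of $\mathbb S_0$.

**Lemma 4.3.** *The sequence $E_{\rm rnd}$ is $\alpha$-free.*

*Proof.* Write $E=E_{\rm rnd}$. We construct $S_1,S_2,\dots$ such that all the $W_i$ and $S_j$ are independent GOE matrices, and let $\mathcal R$ be evaluation at these matrices. Voiculescu's theorem [20, Section 5.4] gives (4.1), and the inner products also converge in probability.

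Suppose that orthonormal matrices $I,A_1,B_1,\dots,A_{j-1},B_{j-1}$ have been constructed, with $A_i\simeq\mathcal R(D_i)$ and $B_i\simeq S_i$. Suppose also that their span $N$ is invariant under $P_E$, and that the construction has revealed only $P_E|_N$. Conditionally on the construction so far, $P_E|_{N^\perp}$ is a uniformly random projection of rank $k-O(1)$.

Let $A_j$ be the normalized component of $\mathcal R(D_j)$ in $N^\perp$, or any unit vector of $N^\perp$ if that component is zero. Orthonormality in $\mathcal A$ gives $A_j\simeq\mathcal R(D_j)$. Then
$$
P_EA_j=tA_j+\sqrt{t(1-t)}\,B_j,
$$
where $t\to\alpha$ in probability and $B_j$ is conditionally uniform on the unit sphere of $(N+\mathbb RA_j)^\perp$. Multiply $B_j$ by an independent, suitably scaled chi variable, and add an independent Gaussian vector of $N+\mathbb RA_j$ with covariance $M^{-1}\mathrm{Id}$. The result is a GOE matrix $S_j\simeq B_j$ independent of the earlier ones. This proves (4.2) and continues the induction. ∎

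### 4.2. Freeness of the Gram Map

The subspace $E_{\rm sos}$ is deterministic, so the matrices $\mathcal R(s_j)$ have to be built from the noise itself. Let $G^1,\dots,G^m$ be independent tensors of order $2d$ with independent $N(0,n^{-d})$ entries.

A *diagram* has finitely many vertices, each with a color in $\{1,\dots,m\}$ and $2d$ numbered ports. It also has $d$ numbered row terminals and $d$ numbered column terminals. The ports and terminals are perfectly matched by *lines*. Diagrams are identified up to renaming vertices.

A diagram $\Gamma$ defines an $n^d\times n^d$ matrix $T(\Gamma)$. Assign an index to each line, in agreement with the indices at the terminals. Each vertex selects an entry of the tensor of its color. Take the Wick product [21] of these entries, and sum over all assignments. The diagram $\Gamma^\top$ exchanges rows and columns, and $A\circ B$ joins the columns of $A$ to the rows of $B$.

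For a vertex set $U$, let $\partial U$ be the number of lines with exactly one end in $U$. The following terms are used.

- A *network* is a diagram with at least one vertex and $\partial U\ge2d$ for all nonempty $U$. It is connected, and every terminal is joined to a vertex, which *carries* it.
- A *basic diagram* is a network or a *permutation*, that is, a vertex-free diagram matching rows to columns.
- A *split* of a network is a set $U$ with $\partial U=2d$ that carries exactly $d$ terminals.
- A network is *composite* if some split carries exactly the rows, and *prime* otherwise.

Because ports are numbered, an embedding of a network into a diagram is determined by the image of one vertex. We call this rigidity.

**Lemma 4.4.**

*(a) If $A,B$ are basic, so is $A\circ B$. If both are networks, $A\circ B$ is composite.*

*(b) In a network, a proper vertex subset $U$ with $\partial U=2d$ that carries all rows, or all columns, is a split.*

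*(c) If $C\circ B=C'\circ B'$ with $C,C'$ prime and $B,B'$ basic, then $C'=C\circ\sigma$ and $B=\sigma\circ B'$ for a unique permutation $\sigma$.*

*(d) Two splits of a network carry equal or complementary sets of terminals.*

*Proof.* (a) A set meeting both factors has boundary at least $2d+2d-2d$. The vertices of $A$ form the required split.

(b) If $U$ carries $d+c$ terminals, its complement has boundary $2(d-c)$. So $c=0$.

(c) Let $U,U'$ be the vertex sets of $C,C'$. Both carry the rows. Submodularity gives $\partial(U\cap U')+\partial(U\cup U')\le4d$, so $\partial(U\cap U')=2d$. By (b) and primality, $U\cap U'=U=U'$. The two factorizations thus differ only in the numbering of the $d$ connecting lines. Uniqueness follows from rigidity.

(d) Otherwise the two splits divide the vertices into four nonempty parts, whose boundaries sum to at least $8d$. At most $2d$ lines join different parts, and there are $2d$ terminals. So the sum is at most $6d$, a contradiction. ∎

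Let $\mathcal N$ be the real vector space whose basis is the basic diagrams. Declare them orthogonal, with squared norm $d!$. For a prime $C$, put $\mathsf L_CB=C\circ B$. By Lemma 4.4(c) this map is an isometry. Its adjoint sends $C\circ B$ to $B$ and all other basic diagrams to zero. Extend $T$, $\circ$ and $C\mapsto\mathsf L_C$ linearly. Matrices of size $n^d$ keep the inner product $h^{-1}\operatorname{tr}(X^\top Y)$.

**Lemma 4.5.** *For $x,y\in\mathcal N$ one has $\mathbb E\langle T(x),T(y)\rangle\to\langle x,y\rangle$. There is an associative product $*$ on $\mathcal N$ with $T(x)T(y)\simeq T(x*y)$. For a prime $A$,*
$$
A*y=(\mathsf L_A+\mathsf L_{A^\top}^*)\,y. \tag{4.3}
$$

*Proof.* **Step 1.** Let $\Gamma$ be any diagram with $v$ vertices, and hence $dv+d$ lines. By Wick's formula,
$$
\mathbb E\operatorname{tr}(T(\Gamma)^\top T(\Gamma'))=n^{-dv}\sum_\phi n^{\mathrm{cyc}(\phi)} .
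$$
Here $\phi$ runs over the color-preserving bijections of vertices, and $\mathrm{cyc}(\phi)$ counts the cycles in the union of the two matchings. There are at most $dv+d$ cycles, with equality exactly when $\phi$ is an isomorphism. Thus $[\![T(\Gamma)]\!]<\infty$ for every diagram. Rigidity and $n^d/h\to d!$ give the first claim.

**Step 2.** If $A$ or $B$ is a permutation, then $T(A)T(B)=T(A\circ B)$. Let both be networks. The product formula for Wick products [21, Chapter 3] gives
$$
T(A)T(B)=\sum_{\phi:U\to U'}n^{l(\phi)-d|U|}\,T(\Gamma_\phi).
$$
The sum is over color-preserving bijections from a vertex subset $U$ of $A$ to a vertex subset $U'$ of $B$. The diagram $\Gamma_\phi$ is obtained from $A\circ B$ by deleting $U\cup U'$, splicing the lines at corresponding ports, and discarding the $l(\phi)$ closed loops that arise. The empty bijection contributes $T(A\circ B)$.

Let $U\neq\emptyset$. Closed loops use only the $d|U|-\partial U/2$ lines inside $U$, the $d|U|-\partial U'/2$ lines inside $U'$, and the $c\le d$ lines between $U$ and $U'$. Only a line of the last kind can form a loop by itself. Therefore
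$$
2\,l(\phi)\le2d|U|-\tfrac12\partial U-\tfrac12\partial U'+2c\le2d|U| .
$$
By Step 1, only the terms with equality survive as $n\to\infty$.

Equality means that $\partial U=\partial U'=2d$, that each of the $d$ joining lines is a loop by itself, and that $\phi$ maps the lines inside $U$ onto those inside $U'$. By Lemma 4.4(b), one then has $A=A'\circ C$ and $B=C^\top\circ B'$, where $C$ has vertex set $U$ and $A',B'$ are basic. So $\Gamma_\phi=A'\circ B'$ is basic, and the surviving terms define $A*B\in\mathcal N$.

If $A$ is prime, $U$ must contain all its vertices. A surviving nonempty $\phi$ then exists exactly when $B=A^\top\circ B'$. It is unique by rigidity and contributes $B'$. This is (4.3).

**Step 3.** Products of two matrices $T(x)$ are bounded in mean square by Step 2. Hence both $\langle(x*y)*y',x'\rangle$ and $\langle x*(y*y'),x'\rangle$ equal the limit of
$$
\mathbb E\langle T(x)T(y),\,T(x')T(y')^\top\rangle=\mathbb E\langle T(y)T(y'),\,T(x)^\top T(x')\rangle .
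$$
This proves associativity. ∎

**Theorem 4.6 (Universality of the Gram Map).** *The sequence $E_{\rm sos}$ is $\alpha$-free.*

*Proof.* Relabelings of the $2d$ terminals act isometrically on the span of the networks. Their average $\mathsf P$ is an orthogonal projection, and $T(\mathsf Px)=PT(x)$. The relabelings that preserve or exchange the sets of rows and columns make up a fraction $2(d!)^2/(2d)!=\alpha$ of all relabelings. Call $x$ *symmetric* if they fix it, and call the other relabelings *mixing*. Let $\Pi\in\mathcal N$ be the average of the permutations. It has norm one, and $T(\Pi)$ is the identity $I$ on symmetric $d$-tensors.

**Step 1.** Let $a,b$ be symmetric linear combinations of primes, with coefficients $a_C,b_C$. By Lemma 4.4(c),
$$
\mathsf L_a^*\mathsf L_b\,y=\sum_{C,\sigma}a_C\,b_{C\circ\sigma}\ \sigma\circ y=\langle a,b\rangle\,\Pi\circ y,\qquad \mathsf L_a^*\Pi=0 .
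$$
By (4.3), an orthonormal family of such elements acts on $\Pi\circ\mathcal N\circ\Pi$ by creation plus annihilation operators, with vacuum $\Pi$. Substituting this family for generators of $\mathcal A$, and $\Pi$ for $1$, is therefore an isometric homomorphism. It sends a Wick polynomial to the $\circ$-product of its letters. In degree at least two, that product is a combination of composite networks.

**Step 2.** Let $a_i$ be the symmetric unit vector proportional to the average of the non-mixing relabelings of the one-vertex diagram for $G^i$. Then $T(a_i)$ is a GOE matrix up to a factor tending to one, and we take this GOE matrix as $W_i$. Let $\mathcal D$ be the span of the $a_i$ and of the symmetric combinations of composite networks. For $x\in\mathcal D$,
$$
(\mathsf P-\alpha)x=\frac1{(2d)!}\sum_{\sigma\text{ mixing}}\sigma x .
$$
By Lemma 4.4(d), a mixing relabeling turns a composite network into a prime with at least two vertices. It turns $a_i$ into a combination of one-vertex primes that occur in no $a_{i'}$. So $(\mathsf P-\alpha)x$ is a symmetric combination of primes and is orthogonal to $\mathcal D$. In particular, $\langle x,\mathsf Px\rangle=\alpha\|x\|^2$. It follows that
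$$
\mathsf J=(\mathsf P-\alpha)/\sqrt{\alpha(1-\alpha)}
$$
is an isometry on $\mathcal D$.

**Step 3.** Define a homomorphism $\iota$ recursively by $\iota(z_i)=a_i$ and $\iota(s_j)=\mathsf J\iota(D_j)$. Suppose that the images of the $z_i$ and of $s_1,\dots,s_{j-1}$ are orthonormal symmetric combinations of primes. By Step 1, $\iota(D_1),\dots,\iota(D_j)$ are orthonormal elements of $\mathcal D$. By Step 2, $\iota(s_j)$ extends the orthonormal family. So the recursion is valid, and $\mathcal R=T\circ\iota$ satisfies (4.1) by Lemma 4.5. It satisfies (4.2) with $P$ in place of $P_{E_{\rm sos}}$.

Finally, pairing up the terminals of a network with $v$ vertices leaves $dv$ lines. The count in Step 1 of Lemma 4.5 bounds the second moment of the resulting scalar by $v!$. Hence $\mathbb E\langle\mathcal R(D_j),PI\rangle^2=O(h^{-2})$, and (2.1) gives (4.2). ∎

**Theorem 4.7 (Comparison with a Random Projection).** *For each fixed $\mu\ge0$,*
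$$
\sum_{j=0}^ku_j(P_{E_{\rm sos}}K)\,\mu^{k-j}=e^{o(M)}\sum_{j=0}^k\mathbb E\,u_j(P_{E_{\rm rnd}}K)\,\mu^{k-j}.
$$

*Proof.* Fix $\rho\in(0,1]$. Lemmas 3.2, 4.2 and 4.3 and Theorem 4.6 give $e_{E_{\rm sos}}(\theta)-\mathbb E\,e_{E_{\rm rnd}}(\theta)\to0$ for every $\theta$. By (3.4) and bounded convergence,
$$
\Phi_{E_{\rm sos}}(\rho)-\mathbb E\,\Phi_{E_{\rm rnd}}(\rho)\to0 .
$$

Let $A$ be a skew-symmetric operator on $\mathbb S_0$. By the dual formula for $f_\rho$, the derivative of $M\Phi_{e^{tA}E}(\rho)$ at $t=0$ is $M\int\langle F(\lambda),A\lambda\rangle\,d\nu_1$. Integration by parts gives
$$
\int\lambda\otimes\lambda\,d\nu_1=\frac1M\int\nabla^2f_\rho\,d\nu_1\preceq\frac LM\,\mathrm{Id}.
$$
Since $\|F(\lambda)\|\le L\|\lambda\|$, the derivative is at most $L^2\sqrt M\,\|A\|_{\rm HS}$ in absolute value.

On $SO(N)$, a function $\phi$ whose gradient has Hilbert–Schmidt norm at most $b$ satisfies $\log\mathbb Ee^{\phi-\mathbb E\phi}\le Cb^2/N$, with $C$ absolute [22, Chapter 5]. Together with Jensen's inequality, this gives
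$$
\mathbb E\,\Phi_{E_{\rm rnd}}(\rho)=M^{-1}\log\mathbb E\,e^{M\Phi_{E_{\rm rnd}}(\rho)}+O(L^4/M).
$$
Theorem 3.1 holds for every subspace, so
$$
\limsup_n\Big|\Phi_{E_{\rm sos}}(0)-M^{-1}\log\mathbb E\,e^{M\Phi_{E_{\rm rnd}}(0)}\Big|\le24\sqrt\rho .
$$
Let $\rho\to0$ and apply Lemma 2.2. ∎

### 4.3. Evaluation of the Limit

The next lemma recovers a log-concave sequence from its generating function.

**Lemma 4.8.** *Let $c_0,\dots,c_N$ be positive and log-concave, with $N\le M$ and $j/M\to a$. Suppose that $M^{-1}\log\sum_ic_i\mu^{-i}\to\Lambda(\mu)\in\mathbb R$ for each $\mu>0$, and that $\Lambda(\mu)+a\log\mu\to\infty$ as $\mu\to0$ and as $\mu\to\infty$. Then $M^{-1}\log c_j\to\inf_\mu[\Lambda(\mu)+a\log\mu]$.*

*Proof.* By log-concavity, some $\mu$ makes the $j$-th term the largest. Therefore
$$
c_j\le\inf_\mu\sum_ic_i\mu^{j-i}\le(M+1)\,c_j .
$$
The functions $M^{-1}\log\sum_ic_i\mu^{j-i}$ are convex in $\log\mu$ and converge pointwise to a coercive function. So their infima converge. ∎

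**Theorem 4.9 (Intrinsic Volumes of the Spectraplex).** *If $j/M\to a\in(0,1)$, then $r_j(K)\to\omega(a)$.*

*Proof.* **Step 1.** The inclusions $K+I\subset\Delta\subset K+[0,1]I$ give $V_i(K)\le V_i(\Delta)\le V_i(K)+V_{i-1}(K)$. Apply Lemma 2.2 to $\Delta\subset\mathbb S$ and substitute $y=\mu Y$. Up to factors polynomial in $M$, the sum $\sum_iu_i(K)\mu^{-i}$ equals
$$
\frac{\int_{\mathbb S}e^{-M\tau(U(Y))}dY}{\int_{\mathbb S}e^{-M\|Y\|^2/2}dY},\qquad U(t)=\tfrac12t^2-\tfrac12(t-\mu)_+^2 .
$$
The asymptotics of one-matrix integrals [20, Theorem 2.6.1] now give
$$
\frac1M\log\sum_iu_i(K)\mu^{-i}\to\Lambda(\mu)=\frac34+\max_\nu\Big[\iint\log|t-t'|\,d\nu\,d\nu-\int U\,d\nu\Big],
$$
where $\nu$ ranges over probability measures on $\mathbb R$.

The function $\Lambda$ is nonincreasing. Testing with the semicircle law shows that $\Lambda\ge0$, strictly for $\mu<2$. Testing with the uniform law on $[0,1/\mu]$ gives $\Lambda(\mu)\ge-\log\mu-O(1)$. So Lemma 4.8 applies.

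**Step 2.** We use the classical solution of this maximization for a convex potential with Lipschitz derivative [23, Chapter IV]. Suppose that
$$
U'(c-R\cos\theta)=-\sum_{i\ge1}b_i\cos i\theta,\qquad Rb_1=4 .
$$
Then the maximizer $\nu$ is supported on $[c-R,c+R]$, with density $\frac1{2\pi}\sum_ib_i\sin i\theta$ at $c-R\cos\theta$. Moreover, $2\int\log|t-t'|\,d\nu(t')-U(t)$ is constant on this interval.

Given $\varphi$, take $R=2\sqrt{\pi/q}$, $\mu=Rp/\pi=\mu(\varphi)$ and $c=\mu+R\cos\varphi$. Then
$$
U'(c-R\cos\theta)=\mu-R(\cos\theta-\cos\varphi)_+ .
$$
This function has mean zero, with $b_1=Rq/\pi=4/R$ and $b_2=2R\sin^3\varphi/(3\pi)$. So the conditions hold, and the mean of $\nu$ is
$$
\bar t=c-\frac{R^2b_2}8=c-\frac{R\sin^3\varphi}{3q}.
$$

Let $\eta$ be the arcsine law on $[c-R,c+R]$, which satisfies $\int\log|t-t'|\,d\eta(t)=\log(R/2)$ for $t'$ in the interval. Integrating the constant function above against $\nu$ and against $\eta$ gives
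$$
\Lambda(\mu)=\frac34+\log\frac R2-\frac12\int U\,d\eta-\frac12\int U\,d\nu .
$$
Now use the identity $2U=tU'+\mu(t-U')$. Stationarity of $\nu$ under translations and dilations gives $\int U'd\nu=0$ and $\int tU'd\nu=1$. The cosine series gives $\int U'd\eta=0$ and $\int tU'd\eta=2$. Therefore
$$
\Lambda(\mu(\varphi))=\log\frac R2-\frac{\mu(c+\bar t\,)}4=w(\varphi).
$$

**Step 3.** The values $\mu(\varphi)$ cover $(0,2]$. Also $\Lambda(2)=w(\pi)=0$, so $\Lambda=0$ on $[2,\infty)$. Lemma 4.8 yields
$$
M^{-1}\log u_j(K)\to\inf_\varphi\,[w(\varphi)+a\log\mu(\varphi)].
$$
By (1.2) and Stirling's formula,
$$
u_j(K)=e^{o(M)}\,e^{-j/2}\,(1-a)^{-(M-j)/2}\,r_j(K)^j .
$$
Solving for $r_j(K)$ gives (1.1). ∎

The properties of $\Lambda$ found above also show that $\omega(a)\to2$ as $a\to0$. The main result can now be proved.

**Theorem 4.10 (Volume and Intrinsic Volumes of the SOS Cone).** *Fix $d\ge2$, and let $n\to\infty$ with $1\le j\le k$ and $j/k\to\gamma\in(0,1]$. Then*
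$$
r_j^{L^2}(\mathcal B)=(1+o(1))\;\omega\!\left(\frac{2\gamma}{\binom{2d}d}\right)\sqrt{\frac{(2d)!}{d!}}\;n^{-d/2}.
$$
*The case $j=k$ is (Vol).*

*Proof.* Put $C=P_{E_{\rm sos}}K$ and $\bar u_i=\mathbb E\,u_i(P_{E_{\rm rnd}}K)$. A random subspace of $E_{\rm rnd}$ is uniformly distributed in $\mathbb S_0$, so $\mathbb E\,r_i(P_{E_{\rm rnd}}K)^i=r_i(K)^i$. By (1.2), the sequence $\bar u_i$ is log-concave and
$$
u_i(C)/\bar u_i=\big(r_i(C)/r_i(K)\big)^i. \tag{4.4}
$$
Theorem 4.7 with $\mu=0$ gives $u_k(C)=e^{o(M)}\bar u_k$. Hence $r_k(C)\to\omega(\alpha)$ by Theorem 4.9.

Let $\gamma<1$. One has $\bar u_0=1$, and by Theorem 4.9, $M^{-1}\log\bar u_i$ is bounded at $i=\lfloor k/2\rfloor$ and $i=k$. By concavity it is bounded for all $i$. The functions $M^{-1}\log\sum_i\bar u_i\mu^{-i}$ are $1$-Lipschitz in $\log\mu$. So every subsequence has a further subsequence along which they converge to a finite limit $\bar\Lambda$.

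The terms $i=0$ and $i=k$ give $\bar\Lambda(\mu)\ge\max\{0,-\alpha\log\mu-O(1)\}$. By Theorem 4.7, the sequence $u_i(C)$ has the same limit $\bar\Lambda$. Applying Lemma 4.8 to both sequences with $a=\gamma\alpha$ gives $u_j(C)=e^{o(M)}\bar u_j$. By (4.4) and Theorem 4.9, $r_j(C)\to\omega(\gamma\alpha)$.

The remaining case $j/k\to1$ follows because $r_j$ is nonincreasing in $j$ and $\omega$ is continuous. Lemma 2.1 transfers the result to $\mathcal B$. ∎

Finally, consider SOS regression in white noise. An unknown $y\in\mathcal B$ is observed with independent $N(0,\sigma^2)$ errors in an $L^2$-orthonormal basis. The minimax regret under logarithmic loss is the logarithm of the integrated maximum likelihood [17],
$$
\mathrm{Regret}=\log\int(2\pi\sigma^2)^{-k/2}\exp\Big(-\min_{y\in\mathcal B}\frac{\|Y-y\|_{L^2}^2}{2\sigma^2}\Big)\,dY .
$$

**Corollary 4.11.** *If $\sigma\sqrt k/\ell_n\to s\in(0,\infty)$, then*
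$$
\frac{\mathrm{Regret}}k\to\sup_{0<\gamma<1}\Big[\gamma\log\frac{\sqrt e\,\omega(\gamma\alpha)}{\gamma s}-\frac{1-\gamma}2\log(1-\gamma)\Big].
$$

*Proof.* By (1.2), the integral equals $\sum_jV_j^{L^2}(\mathcal B)(2\pi\sigma^2)^{-j/2}$. The linearly interpolated functions $j/k\mapsto(j/k)\log(r_j^{L^2}(\mathcal B)/\ell_n)$ are concave. They converge pointwise on $[0,1]$ to the continuous function $\gamma\log\omega(\gamma\alpha)$, hence uniformly. Kubota's and Stirling's formulas then identify the largest of the $k+1$ terms. ∎

## 5. Numerical Values

Table 1 evaluates (1.1). Its entries come from the formula, and no simulation is involved.

| Degree $2d$ | $\alpha$ | Minimizing $\varphi$ | $\omega(\alpha)$ | Asymptotic volume radius of $\mathcal B$ |
|---|---|---|---|---|
| 4 | $1/3$ | 1.45 | 1.231 | $4.26\,n^{-1}$ |
| 6 | $1/10$ | 1.99 | 1.502 | $16.5\,n^{-3/2}$ |
| 8 | $1/35$ | 2.32 | 1.687 | $69.1\,n^{-2}$ |

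*Table 1: The constants in (Vol).*

The two ends of the range provide independent checks. Setting $a=1$ and letting $\varphi\to0$ in (1.1) gives $e^{-1/4}$, which agrees with the exact volume of the set of real density matrices [4]. The limit $\omega(0^+)=2$ is the edge of the semicircle law, and so is the limiting mean half-width of $K$.

## 6. Conclusion

The volume radius of the normalized SOS forms has been determined to leading order in every fixed degree, together with their intrinsic volumes of proportional order and the minimax regret of SOS regression. Lifting-free regularization reduces these quantities to an iteration whose length does not depend on the dimension. On such iterations, the Gram map behaves as a random projection of the same rank.

**Future Work.** The proof gives no rate of convergence in $n$, and it requires $d$ to be fixed. It does not cover the dual cone of pseudo-moments, which is a section of the semidefinite cone and needs a different regularization estimate. Regression from point evaluations, the setting of the experiments in [1], would require an extension of Theorem 4.6 that includes the design matrix.
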